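# Solvability of the least squares of trimmed residuals equations for Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least sum of squares of trimmed (LST) residuals regression of Zuo and Zuo (2023) discards the residuals that lie more than $\alpha$ MADs from their median. Its normal equations ask for a fit that is the least squares fit of exactly the observations it keeps. We ask whether such a fit exists.

Consider $n$ observations from a nondegenerate $p$-variate normal law, a fixed $\alpha\ge1$, and $2\le p\le n^a$ with $a<1/2$. We prove that the equations are solvable with probability tending to one **if and only if $p\to\infty$**. In fixed dimension, with probability bounded away from zero, there is no solution, and repeated trimming and refitting cycles from every start. If $p\to\infty$, however slowly, there are at least $\exp\{p/(\log p)^{C}\}$ solutions with probability tending to one. We also give an exact formula for the expected number of solutions.

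**Running title:** solvability of the LST equations.

## 1 Introduction

Consider observations $(x_i,y_i)\in\mathbb R^{p-1}\times\mathbb R$ from the linear model
$$y_i=w_i^\top\beta_0+e_i,\qquad w_i=(1,x_i^\top)^\top,\qquad i=1,\dots,n .$$
Least squares (LS) is easily upset by outliers, and a common remedy is to apply it to part of the sample. Least trimmed squares (LTS, Rousseeuw (1984)) keeps a fixed number of the smallest squared residuals. The LST of Zuo and Zuo (2023) (ZZ23) keeps the set $I(\beta)$ of observations whose residuals are within $\alpha$ median absolute deviations (MADs) of the median residual.

Theorem 2.1 of ZZ23 describes the LST as a solution of
$$\sum_{i\in I(\beta)}(y_i-w_i^\top\beta)\,w_i=0. \tag{1}$$
The algorithms in ZZ23 and in Zuo and Zuo (2023b, 2025) are built on the corresponding step: trim, then refit by LS. The solutions of (1) are the fixed points of this step.

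For LTS the analogous step never increases the objective function, so a fixed point always exists (Rousseeuw and Van Driessen (2006)). For LST this argument is unavailable. *Does (1) have a solution at all?*

**Example 1.1** Take a simple regression with a centered carrier. Suppose that the observations which determine the median and the MAD have $x=2$, and that observation $j$, with $x_j=1$, is just below the upper cutoff. Including $j$ raises the slope by some $\Delta>0$. Its residual falls by $\Delta$, but the cutoff falls by $2\Delta$, so $j$ is trimmed. Removing $j$ brings it back inside. ∎

We show that such traps can eliminate every solution in fixed dimension. Our main finding is that this stops happening as soon as the dimension grows. For Gaussian data with $2\le p\le n^a$, $a<1/2$, this gives a necessary and sufficient condition for solvability with probability tending to one.

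Section 2 states the results. Section 3 describes the local structure of (1). Sections 4 and 5 treat fixed and growing dimension. Section 6 discusses earlier work and open problems. Long proofs are in the Appendix.

## 2 The LST equations and their solutions

### 2.1 Definition and assumptions

Put $d=p-1$ and $h=\lceil n/2\rceil$, and fix $\alpha\ge1$. The intercept does not affect the trimming, so we work with the slope $b\in\mathbb R^d$. Let $m(b)$ and $\sigma(b)$ be the median and the MAD of $r_i(b)=y_i-x_i^\top b$. For even $n$, a median is the average of the two middle values. Set
$$I(b)=\{i:|r_i(b)-m(b)|\le\alpha\sigma(b)\},\qquad \Psi_I(b)=\sum_{i\in I}x_i\,\{r_i(b)-\bar r_I(b)\},$$
where a bar denotes the average over $I$. Eliminating the intercept turns (1) into $\Psi_{I(b)}(b)=0$. Let $N_n$ be the number of solutions. Throughout we assume

**(A)** the $(x_i,y_i)$ are i.i.d. from a nondegenerate normal law on $\mathbb R^p$, $p\ge2$, and $n\ge2p+2$.

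The number $N_n$ is invariant under affine, regression and scale transformations, so we take the law to be standard normal. Almost surely the sample is in *general position*: any $p$ of the $w_i$ are linearly independent, and no hyperplane contains more than $p$ observations. Since $|I(b)|\ge h>p$, the solutions correspond one to one to the sets $I$ with $I(\hat b_I)=I$, where $\hat b_I$ is the LS slope on $I$.

With $\phi,\Phi$ the standard normal density and distribution function, write
$$q=\Phi^{-1}(3/4),\quad c=\alpha q,\quad \psi=2\Phi(c)-1,\quad \kappa=\psi-2c\phi(c)=\int_{-c}^c t^2\phi(t)\,dt .$$

### 2.2 Solvability

**Theorem 2.1** Assume (A) and $p=p_n\le n^a$ for a fixed $a<1/2$. Then $P(N_n\ge1)\to1$ if and only if $p\to\infty$. More precisely:

**(i)** If $p$ is fixed, then $\liminf_n P(N_n=0)>0$.

**(ii)** There is a constant $C_*$ such that, if $p\to\infty$, then with probability tending to one
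$$\frac{p}{(\log p)^{C_*}}\le\log N_n\le p\log\frac\psi\kappa+\log p .$$

**Proof:** Part (i) is proved in Section 4, and the lower bound in (ii) in Section 5. The upper bound follows from Theorem 2.2 and Markov's inequality. If $p_n\not\to\infty$, apply (i) along a subsequence on which $p_n$ is constant. ∎

### 2.3 The expected number of solutions

Apply the trimming rule to $n$ independent $N(0,1)$ variables. Let $k_n$ be the number kept, and let $T_n$ be their sum of squares about their mean.

**Theorem 2.2** Under (A), with $\chi_d^2$ independent of $(k_n,T_n)$,
$$EN_n=E\left[\frac{\Gamma(k_n-1)}{\Gamma(k_n-1-d)}\;T_n^{-d}\Big(1+\frac{\chi^2_d}{T_n}\Big)^{-p/2}\right].$$
If $p=o(\sqrt n)$, then $EN_n\sim(\psi/\kappa)^{p-1}$.

**Proof:** See the Appendix. ∎

**Remarks 2.1**

**(I)** The base $\psi/\kappa$ exceeds one. It is about $7.01$, $2.11$ and $1.28$ for $\alpha=1,2,3$. Thus the mean does not reveal the failure in fixed dimension.

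**(II)** If $N_n=0$, the map $I\mapsto I(\hat b_I)$ has no fixed point, so every orbit ends in a cycle of length at least two.

**(III)** Part (i) shows that Theorem 2.1 of ZZ23 (arXiv numbering) fails with nonvanishing probability, even at the default $\alpha=1$. Its proof uses continuity of the LST objective, but that objective can jump when the retained set changes.

## 3 Local structure of the equations

From now on $p\le n^a$ and $n$ is large. Put $L=\log n$ and $\varepsilon=\sqrt{d/n}$. The letters $C,c_0$ denote positive constants that depend only on $\alpha$, and in Section 4 also on $d$. The symbols $\Lambda_n$ and $\Lambda_d$ denote fixed powers of $\log n$ and $\log d$. All four may change from line to line.

**Parameters** We treat the center and width of the window as free parameters. For $\theta=(b,m,\sigma)$, let $\|\theta\|=\max(|b|,|m|,|\sigma|)$ and $I_\theta=\{i:|r_i(b)-m|\le\alpha\sigma\}$. Define
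$$G(\theta)=\left(-\frac{\Psi_{I_\theta}(b)}\kappa,\ \frac{\#\{r_i(b)\le m\}-h}{\phi(0)},\ \frac{\#\{|r_i(b)-m|\le\sigma\}-h}{2\phi(q)}\right).$$
If $b$ is a solution, general position gives $\|G(b,m(b),\sigma(b))\|\le Cd$. Put $\theta_0=(0,0,q)$, and call $\theta$ *central* if $\|\theta-\theta_0\|\le\Lambda_n\varepsilon$.

**Local processes** For $k\in\{0,\pm1,\pm\alpha\}$ and $z=(t,u)\in\mathbb R\times\mathbb R^d$, define at $\theta$
$$t_{ik}=n\{r_i(b)-m-k\sigma\},\qquad H_k(z)=\sum_i w_i\,1(t_{ik}\le w_i^\top z).$$
Write $H_k=(H_k^0,H_k^x)$, so that $H_k^0$ is a count. Moving to $\theta'=\theta+\Delta/n$, with $\Delta=(u,\mu,\nu)$, translates the argument of $H_k$ by $z_k=(\mu+k\nu,u)$.

We say that $\mathrm{Reg}(\tau,\Lambda)$ holds at $\theta$ if, for all $k$ and all $|z|,|z'|<\tau$,
$$|H_k(z)-H_k(z')-\phi(kq)(z-z')|\le\Lambda\sqrt{d(d+|z-z'|)}. \tag{2}$$
In general position, any subset of the observations on a hyperplane can be cut off by an arbitrarily small change of $z$. By convexity, (2) therefore stays true if observations on the hyperplanes receive arbitrary weights in $[0,1]$. This takes care of all ties below.

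**Lemma 3.1** Let $\tau\ge\max(d,3)$.

**(i)** Take at most $n$ i.i.d. pairs $(t_i,x_i)$. Suppose $x_i$ is standard normal, and $t_i\in(-\infty,\infty]$ is independent of $x_i$ with density at most $1/n$ on $\mathbb R$. Put $H(z)=\sum w_i1(t_i\le w_i^\top z)$. With probability at least $1-\tau^{-10d}$, for all $|z|,|z'|\le\tau$,
$$|(H-EH)(z)-(H-EH)(z')|\le C\log\tau\,\sqrt{d(d+|z-z'|)}.$$

**(ii)** If $\tau\le n^{2/3}d^{1/3}$, then $\mathrm{Reg}(\tau,C\log\tau)$ holds at $\theta_0$ with probability at least $1-5\tau^{-10d}$.

**Proof:** See the Appendix. ∎

Let $W_F$ be the matrix with rows $w_i^\top$, $i\in F$, and let $s_i=\operatorname{sign}y_i$.

**Lemma 3.2** There is an event $\mathcal G_n$, of probability at least $1-n^{-4d}$, on which the sample is in general position and the following hold.

**(i)** $\|W_F\|^2\le CL(d+|F|)$ for every $F$. In particular, $\max_i|x_i^\top b|=o(1)$ at central parameters.

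**(ii)** $\mathrm{Reg}(n^{2/3}d^{1/3},CL)$ holds at $\theta_0$.

**(iii)** $(b,m(b),\sigma(b))$ is central for every solution $b$, and $\|G(\theta_0)\|\le\Lambda_nn\varepsilon$.

**(iv)** Let $\theta$ and $\theta'=(b',m',\sigma')=\theta+\Delta/n$ be central. Let $I$ lie between the sets $I_{(b',m',\sigma'\pm\rho/n)}$, where $0\le\rho\le n\varepsilon$, and put $\tau=d+\|\Delta\|+\rho$. Then $|I\triangle I_\theta|\le\Lambda_n\tau$, $\ \|W_I^\top W_I/n-\psi\,\mathrm{Id}\|\le\Lambda_n\varepsilon$, and
$$\Psi_I(b')=\Psi_{I_\theta}(b)-\psi u+c\sum_i\{1_I(i)-1_{I_\theta}(i)\}s_ix_i+O(\Lambda_n\varepsilon\tau). \tag{3}$$

**Proof:** See the Appendix. ∎

For $I=I_{\theta'}$, the sum in (3) equals $\sum_{k=\pm\alpha}\{H_k^x(z_k)-H_k^x(0)\}$, and the remainder is $o(\sqrt{d\tau})$. Hence, on $\mathcal G_n$, if (2) holds at $\theta$ with $\Lambda\ge1$ on a ball containing all the $z_k$, then
$$\|G(\theta')-G(\theta)-\Delta\|\le C\Lambda\sqrt{d(d+\|\Delta\|)}. \tag{4}$$
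By (ii), one may always take $\Lambda=CL$.

The factor $L$ is too large when $d$ is fixed or grows slowly. The next lemma, of Kac–Rice type, removes it by comparing the sample near an approximate root with the sample near the fixed point $\theta_0$.

Let the *configuration* $\mathcal P_\theta$ list all $(i,k,t_{ik},x_i)$ with $|t_{ik}|\le n^{1/4}$. For fixed $R$ put
$$\Theta_R=\{\theta:|b|\le R\varepsilon,\ |m|\le R/\sqrt n,\ |\sigma-q|\le R/\sqrt n\}.$$
The function $G$ takes values in $\mathbb R^d\times\phi(0)^{-1}\mathbb Z\times(2\phi(q))^{-1}\mathbb Z$. On this space let $|\cdot|$ be Lebesgue measure times counting measure, each lattice point weighted by the area of its cell.

**Lemma 3.3** Let $d\le n^{1/100}$. Let $\mathcal C$ be a measurable set of configurations, and let $\mathcal B$ be a measurable set of values of norm at most $n^{1/4}$. Put $Z=\{\theta\in\Theta_R:\mathcal P_\theta\in\mathcal C,\ G(\theta)\in\mathcal B\}$. For large fixed $R$,
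$$E\operatorname{vol}(Z)\ge(1-CR^{-2})\,\{P(\mathcal P_{\theta_0}\in\mathcal C)-o(1)\}\;n^{-d-2}|\mathcal B| .$$

**Proof:** See the Appendix. ∎

## 4 Fixed dimension

We now surround the trap of Example 1.1 with empty bands, which exclude solutions elsewhere.

**Lemma 4.1** Let $d$ be fixed. There are sets $\mathcal C$ with $\liminf P(\mathcal P_{\theta_0}\in\mathcal C)>0$, and a fixed bounded $\mathcal B$ with $|\mathcal B|>0$, with the following property. On $\mathcal G_n\cap\{Z\ne\emptyset\}$, we have $N_n=0$ and $\operatorname{diam}Z\le C/n$.

**Proof:** See the Appendix. ∎

**Proof of Theorem 2.1(i):** Lemmas 3.3 and 4.1 give
$$c_0n^{-d-2}\le E\operatorname{vol}(Z)\le Cn^{-d-2}P(N_n=0)+Cn^{-4d}.$$
Since $4d>d+2$, the assertion follows. ∎

## 5 Growing dimension

Call a central $\theta$ *good* if the following hold with $\Lambda=(\log d)^3$.

- **(G1)** $\|G(\theta)\|\le\Lambda d$.
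- **(G2)** $\mathrm{Reg}(d^{3/2},\Lambda)$ holds at $\theta$.
- **(G3)** There is a set $\mathcal A$ of at most $d^{100}$ indices such that $d/2\le|x_i|^2\le2d$ and $|x_i^\top x_l|\le\Lambda\sqrt d$ for distinct $i,l\in\mathcal A$, while $|t_{ik}|\ge d^2|w_i|$ for all $i\notin\mathcal A$ and all $k$.

**Lemma 5.1** If $d\to\infty$, then with probability tending to one $\mathcal G_n$ holds and a good parameter exists.

**Proof:** See the Appendix. ∎

A good parameter is only an approximate root. To obtain exact roots we perturb the responses, by so little that their joint law hardly changes.

Put $\lambda=\log d$ and $K=\lambda^A$, where $A$ is a large constant. Put $S=Kd$ and $\eta=K^{-3}$. Call $k$ an *inner level* if $k\in\{0,\pm1\}$ and $|k|<\alpha$. Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ that equals one near $kq$ for each inner level and vanishes near $\pm c$. Independently of each other and of the sample, let the $U_i$ be uniform on $[-S,S]$ and the $\xi_i$ be Bernoulli$(\eta)$. Define
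$$\tilde y_i=y_i+\zeta_i/n,\qquad \zeta_i=U_i\max\{\xi_i,\chi(y_i)\}.$$

**Lemma 5.2** The total variation distance between the laws of $(x_i,y_i)_{i\le n}$ and $(x_i,\tilde y_i)_{i\le n}$ tends to zero.

**Proof:** Given $(U_i,\xi_i)$, the perturbation is a diffeomorphism $y\mapsto y+vg(y)$, with $g\in\{1,\chi\}$ and $|v|\le S/n$. The Kullback–Leibler divergence of the image law from $N(0,1)$ is
$$E\{vyg(y)+v^2g(y)^2/2-\log(1+vg'(y))\}\le Cv^2,$$
because $E\,yg(y)=Eg'(y)$. Pinsker's inequality bounds the distance by $CS/\sqrt n\to0$. ∎

**Lemma 5.3** Let $d\to\infty$ and let $A$ be large enough. Uniformly over samples in $\mathcal G_n$ that have a good parameter, the perturbed sample has at least $\exp(d/K^4)$ solutions, with conditional probability tending to one.

**Proof:** See the Appendix. ∎

Lemmas 5.1–5.3 give the lower bound in Theorem 2.1(ii).

**Remarks 5.1**

**(I)** The proof of Lemma 5.3 freezes the window and minimizes an auxiliary energy. At the minimum, every residual is at distance of order at least $d/n$ from the cutoffs. The retained set is then a solution, provided that the true window is within $o(d/n)$ of the frozen one.

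**(II)** Bound (2) cannot deliver that accuracy, since its error is at least $d$. Perturbing the responses near the inner levels makes the median and the MAD much less sensitive to the slope. The rare perturbations $\xi_i=1$ create observations that may be either kept or trimmed, and these produce the many solutions.

## 6 Final discussions

**Earlier work** The closest results we know are those of Johansen and Nielsen (2013) and Jiao and Nielsen (2016) on iterated Huber-skip estimators. They find a fixed point of an asymptotic recursion, valid up to $o_p(n^{-1/2})$. Exact solvability is decided on the finer scale $p/n$. Reeds (1985) counted the roots of the Cauchy likelihood equation, Krivulin (2012) the local minima of least median of squares, and Montanari and Saeed (2026) those of nonconvex empirical risks. These three works count critical points of an objective function, so a minimizer supplies at least one.

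**Borrowed ideas** Perturbing the sample is a form of the sprinkling argument for random graphs. The passage from fractional weights to a subset is randomized rounding (Raghavan and Thompson (1987)). The margin in Remarks 5.1 is in the spirit of the exchange condition of Hawkins (1994) for LTS.

**Open problems** We have not treated non-Gaussian data, or $p$ of order $\sqrt n$ and beyond. We do not know whether the logarithmic loss in the lower bound of Theorem 2.1(ii) can be removed. Nor do we prove that trimming and refitting reaches one of the solutions, or that a minimizer of the LST objective is among them.

## Appendix: main proofs

We use standard facts on Gaussian matrices, nets and Bernstein's inequality from Vershynin (2018), and on symmetrization from Pollard (1984). Write $\varsigma=(1+|b|^2)^{1/2}$. Then
$$\mathcal M(t,b):=E[w\,1(r(b)\le t)]=\big(\Phi(t/\varsigma),\ b\,\phi(t/\varsigma)/\varsigma\big). \tag{5}$$

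### Proof of Theorem 2.2

Fix $I$ with $|I|=k\ge d+2$, and take $b=\hat b_I$. By standard normal theory, the residual sum of squares on $I$ is $\chi^2_{k-1-d}$. It is independent of $|\hat b_I|^2$, which is a ratio of independent $\chi_d^2$ and $\chi^2_{k-d}$ variables. By rotation invariance, the direction of the centered residual vector on $I$ is uniform and independent of both.

Given the centered observations in $I$, the variables $\sqrt k\,\bar r_I/\varsigma$ and $r_j/\varsigma$, $j\notin I$, are independent standard normals.

So $(r_i/\varsigma)_{i\le n}$ is distributed as a standard normal vector, with one exception. Its centered sum of squares on $I$ has the law of $\chi^2_{k-1-d}/(1+|\hat b_I|^2)$ instead of $\chi^2_{k-1}$. With $f_j$ the $\chi_j^2$ density, the likelihood ratio at the value $T$ is
$$\frac1{f_{k-1}(T)}\int_0^\infty(1+t)f_{k-1-d}(T(1+t))\,\frac{t^{d/2-1}(1+t)^{-k/2}}{B(\frac d2,\frac{k-d}2)}\,dt=\frac{\Gamma(k-1)}{\Gamma(k-1-d)}\,T^{-d}\,E\Big(1+\frac{\chi_d^2}T\Big)^{-p/2}.$$
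The equality follows by substituting $t=v/T$ and using the duplication formula. The trimming rule is scale invariant, so summing $P(I(\hat b_I)=I)$ over $I$ gives the exact formula.

Now let $d=o(\sqrt n)$. The expression inside the expectation is at most $(k_n/T_n)^d$, and its ratio to this bound is $1-O_p(d^2/n)$.

Let $D_n$ be the Kolmogorov distance between the empirical law of the $n$ normal variables and $\Phi$. On $\{D_n\le c_0\}$, the median, the MAD and the truncated moments are within $O(D_n)$ of their population values. Hence $(k_n/T_n)^d=(\psi/\kappa)^de^{O(dD_n)}$ there. The inequality $P(D_n>t)\le2e^{-2nt^2}$ (Massart (1990)) shows that $e^{O(dD_n)}\to1$ in $L^2$.

Finally, $T_n$ is at least the centered sum of squares of some $h$-subset. Thus
$$P(T_n\le tn)\le2^nP(\chi^2_{h-1}\le tn)\le(Ct)^{(h-1)/2},$$
and so $E(n/T_n)^{2d}\le C^d$. By Cauchy–Schwarz, $\{D_n>c_0\}$ contributes $o(1)$. ∎

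### Proof of Lemma 3.1

**(i)** Take a $\tau^{-1}$-net of the ball of radius $\tau$ and a $\frac12$-net of the unit sphere. Together they have $\tau^{O(d)}$ points. For $z,z'$ in the first and $v$ in the second, put
$$f_1=v^\top w\,\{1(t\le w^\top z)-1(t\le w^\top z')\},\qquad f_2=|v^\top w|\,1(|t-w^\top z|\le|w|/\tau).$$
Given $x$, these are nonzero with probability at most $|w^\top(z-z')|/n$ and $2|w|/(n\tau)$. Cauchy–Schwarz gives $nE|f_1|^j\le C^jj!\,|z-z'|$ and $nEf_2^j\le C^jj!$ for $j\ge1$.

Put $\ell=Cd\log\tau$. By Bernstein's inequality and a union bound, with the stated probability all centered sums of $f_1$ are $O(\sqrt{\ell|z-z'|}+\ell)$, and all sums of $f_2$ are $O(\ell)$. The sums of $f_2$ and their means bound the error of replacing an arbitrary point by its nearest net point.

**(ii)** Apply (i) at each level. The derivative of $\mathcal M$ is Lipschitz near $(kq,0)$, uniformly in $d$, and equals $\phi(kq)\mathrm{Id}$ there. The mean increment therefore differs from $\phi(kq)(z-z')$ by at most $C\tau|z-z'|/n\le C\sqrt{d|z-z'|}$. ∎

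### Proof of Lemma 3.2

With large enough constants, each random bound below fails with probability at most $n^{-5d}$.

**(i), (ii)** The first follows from the Gaussian operator norm bound and a union over the at most $n^j$ sets of each size $j$. The second is Lemma 3.1(ii).

**(iii)** Halfspaces cut at most $n^{p+1}$ subsets from the sample. Symmetrization and Hoeffding's inequality, over a $\frac12$-net of directions, give
$$\sup_{t,b}\Big|\sum_iw_i1(r_i(b)\le t)-n\mathcal M(t,b)\Big|\le\Lambda_nn\varepsilon .$$
So, for every $b$, the window $[a_-,a_+]$ defining $I(b)$ has $a_\pm=\pm c\varsigma+O(\Lambda_n\varepsilon\varsigma)$. Put $Y(t)=\sum x_i1(r_i(b)\le t)$. The retained mean $\bar r$ lies in the window, so integration by parts and (5) give
$$\Psi_{I(b)}(b)=(a_+-\bar r)Y(a_+)-(a_--\bar r)Y(a_--)-\int_{a_-}^{a_+}Y(t)\,dt=-n\kappa b+O(\Lambda_nn\varepsilon\varsigma).$$
A solution thus has $|b|/\varsigma\le\Lambda_n\varepsilon$ and is central. The same computation at $\theta_0$ bounds $G(\theta_0)$.

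**(iv)** Put $F=I\triangle I_\theta$. By (i), at most $d$ indices have $|x_i^\top u|>L|u|$. Every other $i\in F$ has $|t_{ik}|\le CL\tau$ for $k=\alpha$ or $k=-\alpha$. So (ii) gives $|F|\le\Lambda_n\tau$.

The set $I_{\theta_0}$ is independent of the carriers. For $I=I_{\theta_0}$, Gaussian matrix bounds and Hoeffding's inequality therefore give
$$\|W_I^\top W_I/n-\psi\,\mathrm{Id}\|+|\bar y_I|\le\Lambda_n\varepsilon.$$
Every $I$ in the statement differs from $I_{\theta_0}$ in at most $\Lambda_nn\varepsilon$ indices, all with $|y_i|\le c+1$. By (i), the bound extends to all these sets. In particular, $|\bar x_I|+|\bar r_I(b')|\le\Lambda_n\varepsilon$, and the centered scatter matrix $\Sigma_I$ of the carriers satisfies $\|\Sigma_I/n-\psi\,\mathrm{Id}\|\le\Lambda_n\varepsilon$.

With residuals evaluated at $b'$, we have the identity
$$\Psi_I(b')=\Psi_{I_\theta}(b)-\Sigma_{I_\theta}u/n+\sum_{i\in F}\{1_I(i)-1_{I_\theta}(i)\}\,x_i(r_i-\bar r_{I_\theta})-(\bar r_I-\bar r_{I_\theta})\sum_{i\in I}x_i .$$
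The last term is $O(|F|/n)\cdot\Lambda_nn\varepsilon$. For $i\in F$ we have $|r_i-\bar r_{I_\theta}-s_ic|\le\Lambda_n\varepsilon+|x_i^\top u|/n$. By (i), these differences have Euclidean norm at most $\Lambda_n\varepsilon\sqrt\tau$, while $\|W_F\|\le\Lambda_n\sqrt\tau$. This proves (3). ∎

### Proof of Lemma 3.3

All estimates are uniform over $\theta\in\Theta_R$. The density of $(t_{ik},x_i)$ is $n^{-1}\phi(m+k\sigma+t/n+x^\top b)$ times the standard normal density of $x$. So the laws of $\mathcal P_\theta$ and $\mathcal P_{\theta_0}$ are within $Cn^{1/4}\|\theta-\theta_0\|=o(1)$ in total variation.

With probability $1-o(1)$, $\mathcal P_\theta$ has at most $Cn^{1/4}$ entries, all with $|x_i|\le n^{1/100}$. Condition on such a configuration. The unlisted observations are then i.i.d.

For an unlisted observation, the pair $(1(r_i\le m),1(|r_i-m|\le\sigma))$ takes each of its four values with probability $1/4+o(1)$. The last two coordinates of $G(\theta)$ have mean $n(m,\sigma-q)+o(\sqrt n)$. By the multinomial local limit theorem, their density with respect to the weighted counting measure, at any point of norm at most $n^{1/4}$, is $(1+o(1))g_2(nm,n(\sigma-q))$. Here $g_2$ is the centered normal density with independent coordinates of variances $n/(4\phi(0)^2)$ and $n/(16\phi(q)^2)$. This value is of order $1/n$.

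Now condition also on all the residuals. The unlisted $x_i$ are independent $N(-br_i/\varsigma^2,\ \mathrm{Id}-bb^\top/\varsigma^2)$. Consider the sums of $r_i(r_i-\bar r_{I_\theta})$ and of $(r_i-\bar r_{I_\theta})^2$ over unlisted $i\in I_\theta$. By Hoeffding's inequality, both equal $n\kappa(1+O(n^{-2/5}))$, outside an event of probability $o(1/n)$.

The first block of $G(\theta)$ is then normal, with mean $nb+O(n^{0.27})$ and covariance $(n/\kappa)(\mathrm{Id}+O(n^{-2/5}))$. Since $d\le n^{1/100}$, its density at points of norm at most $n^{1/4}$ is $(1+o(1))g_d(nb)$, where $g_d$ is the $N(0,(n/\kappa)\mathrm{Id})$ density.

Put $g=g_d\otimes g_2$. We have shown that
$$P(\theta\in Z)\ge\{P(\mathcal P_{\theta_0}\in\mathcal C)-o(1)\}\,|\mathcal B|\,g(n(\theta-\theta_0)).$$
Integrate over $\Theta_R$ and apply Chebyshev's inequality to $g$. ∎

### Proof of Lemma 4.1

Let $e$ be the first coordinate vector of $\mathbb R^d$. Choose $M$ large and then $\epsilon_0$ small. In this proof $C$ does not depend on either. Write $\operatorname{soft}(t)=\operatorname{sign}(t)(|t|-M)_+$. Define $\mathcal C$ by three conditions.

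**(T1)** The observations with $\min_k|t_{ik}|\le M$ are exactly the following *special* ones. Here $\approx$ means within $\epsilon_0$.

- Two have $t_{i0}\in(0,\epsilon_0)$ and $x_i\approx2e$.
- One, called $j$, has $t_{j\alpha}\in(0,\epsilon_0)$ and $x_j\approx e$.
- If $\alpha>1$, two more have $t_{i1}\in(0,\epsilon_0)$ and $x_i\approx2e$.
- If $\alpha=1$, one more, called $j'$, has $t_{j',-1}\in(-\epsilon_0,0)$ and $x_{j'}\approx e$.

**(T2)** All other listed observations satisfy $|x_i|\le M^{-7/8}|t_{ik}|$.

**(T3)** With sums over listed observations, for all $k$ and $|z|\le n^{1/5}$,
$$|H_k(z)-H_k(0)-\phi(kq)E[w\operatorname{soft}(w^\top z)]|\le(M+|z|)^{2/3}.$$

At $\theta_0$, the probability of (T1) has a positive Poisson limit. Given (T1) and the special observations, the others are i.i.d., and $t_{ik}$ has density $n^{-1}\phi(kq)(1+O(n^{-3/4}))$ on $M<|t|\le n^{1/4}$. So (T2) fails with probability at most $C\int_M^\infty P(|x|>tM^{-7/8})\,dt$.

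The centering in (T3) is the mean increment up to $O(1)$. By Lemma 3.1(i) at $\tau=M,2M,4M,\dots$, condition (T3) fails with probability $O(M^{-10})$. Hence $\liminf P(\mathcal P_{\theta_0}\in\mathcal C)>0$ for large $M$.

Let $G(\theta)\in\mathcal B$ mean that $|\Psi_{I_\theta}(b)+ce/2|\le c/10$ and that both counts in $G$ equal $h-1$.

Work on $\mathcal G_n$, where unlisted observations do not affect the increments in (T3). Let $\theta\in Z$. Let $\theta'=\theta+\Delta/n$, with $\Delta=(u,\mu,\nu)$, be either another point of $Z$ or the parameter of a solution. Both $G(\theta)$ and $G(\theta')$ are $O(1)$, so (4) gives $\|\Delta\|\le\Lambda_n$. Then (3), (T3) and $|\operatorname{soft}(t)-t|\le M$ give
$$G(\theta')-G(\theta)=\Delta+O(M+\|\Delta\|^{2/3}).$$
Thus $\|\Delta\|\le CM$, which proves the diameter bound.

Suppose that $\theta'$ comes from a solution. Gaussian integration by parts gives $u^\top E[x\operatorname{soft}(t+x^\top u)]\le|u|^2$ for every $t$. By (3) and (T3),
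$$0=u^\top\Psi_{I_{\theta'}}(b')\le-\kappa|u|^2+CM^{2/3}|u|.$$
So $|u|\le M^{3/4}$ for large $M$.

At this slope, (T2) and Lemma 3.2(i) show that each nonspecial offset $t_{ik}-x_i^\top u$ keeps its sign and has modulus at least $M/2$. The special offsets are $O(M^{3/4})$. Both counts equal $h-1$, so the special observations determine the median and the MAD. Only $j$ and $j'$ can change membership.

Up to errors $O(\epsilon_0M)$, we have $\mu=-2u_1$, and:

- If $\alpha>1$, then $\nu=0$, and $j$ is retained exactly when $u_1\le0$.
- If $\alpha=1$, the distances of $j$ and $j'$ from the median are $\sigma+u_1/n$ and $\sigma-u_1/n$. The nearer one is retained, or both in a tie.

Put $\epsilon=1(j\text{ retained})-1(j'\text{ retained})$, omitting the second term if $\alpha>1$. In both cases, either $\epsilon=1$ and $u_1\le C\epsilon_0M$, or $\epsilon\le0$ and $u_1\ge-C\epsilon_0M$. By (3),
$$\big|e^\top\Psi_{I_{\theta'}}(b')-(c\epsilon-c/2-\psi u_1)\big|\le c/10+C\epsilon_0+o(1).$$
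For small $\epsilon_0$ this gives $|e^\top\Psi_{I_{\theta'}}(b')|\ge c/4$, a contradiction. ∎

### Proof of Lemma 5.1

By (4), the step $\theta\mapsto\theta-G(\theta)/n$ at least halves $\|G\|$ as long as $\|G\|\ge C\Lambda^2d$. Starting from $\theta_1$, these steps reach $\|G\|\le C\Lambda^2d$ within distance $2\|G(\theta_1)\|/n$ of $\theta_1$, provided that (2) covers this range. Passing to subsequences, we may treat two cases separately.

**Case I: $d\ge n^{1/100}$.** Here $L\le100\log d$. Start at $\theta_0$ and use Lemma 3.2(ii) and (iii). The resulting point is central and satisfies (G1). It satisfies (G2) because $d^{3/2}\le n\varepsilon$. Gaussian tail bounds give (G3) with $\mathcal A=\{1,\dots,n\}$, with probability tending to one.

**Case II: $d<n^{1/100}$.** Let $\mathcal C$ require the following.

- The listed observations satisfy $\mathrm{Reg}(\tau,C\log\tau)$ for every $\tau=2^jd^5\le n^{1/5}$, $j\ge0$.
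- The set $\mathcal A=\{i:\min_k|t_{ik}|\le d^8\}$ has at most $d^9$ elements, and they obey the norm and inner product bounds of (G3).
- All other listed observations satisfy $|t_{ik}|\ge d^6|w_i|$.

On $\mathcal G_n$, unlisted observations satisfy the last inequality and do not affect the increments in the first condition. Lemma 3.1(ii) and Gaussian tail bounds give $P(\mathcal P_{\theta_0}\in\mathcal C)\to1$. For example, the third condition fails with probability at most $C\int_{d^8}^\infty P(|w|>t/d^6)\,dt$.

Let $\mathcal B$ consist of the values of norm at most $d^4$. Let $v_0$ be the volume of a $\|\cdot\|$-ball of radius $d^4/n$. Lemma 3.3 gives
$$E\operatorname{vol}(Z)\ge(1-CR^{-2}-o(1))\,v_0 .$$

For a matching upper bound, work on $\mathcal G_n$ and fix $\theta_1\in Z$. Suppose $\theta_1+\Delta/n\in Z$. Then (4) with $\Lambda=CL$ gives $\|\Delta\|\le n^{1/10}$. The definition of $\mathcal C$ now allows $\Lambda=C\log(d+\|\Delta\|)$ in (4). This gives first $\|\Delta\|\le3d^4$, and then
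$$\|\Delta+G(\theta_1)\|\le d^4+Cd^{5/2}\log d=d^4\{1+o(1/d)\}.$$
Hence $\operatorname{vol}(Z)\le(1+o(1))v_0$ on $\mathcal G_n$. The complement of $\mathcal G_n$ contributes at most $n^{d+2}v_0n^{-4d}=o(v_0)$ to the mean. Therefore
$$P(\mathcal G_n,\ Z\ne\emptyset)\ge1-CR^{-2}-o(1).$$

Start the halving steps at a point of $Z$, with $\Lambda=C\log d$. They move $\theta$ by at most $2d^4/n$, and each $t_{ik}$ by at most $Cd^4|w_i|$. The resulting point is good. Finally let $R\to\infty$. ∎

### Proof of Lemma 5.3

Fix the sample and a good $\theta=(b,m,\sigma)$, and put $\iota_i=1_{I_\theta}(i)$. The exponents in $\Lambda_d$ below do not depend on $A$. We choose $A$ so large that all these factors, and $\lambda$, are $o(K^{1/20})$.

**Step 1. A smoothed window.** Put
$$\bar H_k(t,u)=\frac1{2S}\int_{-S}^SH_k^0(t+v,u)\,dv.$$
This function is continuous and piecewise linear. Its gradient is $\{H_k(t+S,u)-H_k(t-S,u)\}/(2S)$ almost everywhere. By (G2), for $|(t,u)|\le S$,
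$$\bar H_k-H_k^0=O(\Lambda_d\sqrt K\,d),\qquad \nabla\bar H_k=(\phi(kq),0)+O(\Lambda_dK^{-1/2}). \tag{6}$$
By (G1), (6) and the intermediate value theorem, there are $\mu,\nu=O(\Lambda_d\sqrt K\,d)$ with
$$\bar H_0(\mu,0)=n/2,\qquad \bar H_1(\mu+\nu,0)-\bar H_{-1}(\mu-\nu,0)=n/2. \tag{7}$$

Define the signed clearance of observation $i$ at slope $b+u/n$ by
$$D_i(u)=\alpha(n\sigma+\nu)-s_i(t_{i0}-\mu-x_i^\top u).$$
Let $|u|\le K^{1/3}d$ and $|t|\le3S$. By Lemma 3.2(i), $\{i:D_i(u)\ge t\}=I_{\theta'}$ with $\theta'=\theta+(u,\mu,\nu-t/\alpha)/n$. So (G2) gives
$$\sum_i\{1(D_i(u)\ge t)-\iota_i\}=-2\phi(c)t+O(\Lambda_d\sqrt K\,d), \tag{8}$$
$$\sum_i\{1(D_i(u)\ge t)-\iota_i\}s_ix_i=2\phi(c)u+O\Big(\Lambda_d\sqrt{d(\sqrt K\,d+|t|)}\Big). \tag{9}$$

**Step 2. A fractional solution.** Put $\omega=cd/20$. Let $U$ be uniform on $[-S,S]$, and let $\Omega$ be independent of $U$ and uniform on $\{\omega,2\omega\}$. Define a symmetric distribution function $\Pi$ by
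$$\Pi(-t)=1-\Pi(t)=\eta\,P(t+U<\Omega),\qquad t>0.$$
It is supported in $[-2S,2S]$. Its only atom is at zero, with mass at least $1-2\eta$. The function $f(\pi)=\int_{1/2}^\pi\Pi^{-1}(v)\,dv$ is convex and nonnegative on $[0,1]$, and vanishes on $[1/4,3/4]$.

Let $\gamma=d/K$ if $\alpha=1$, and $\gamma=0$ otherwise. Minimize
$$\mathcal E(u,\pi)=\frac\psi2|u|^2-u^\top\Psi_{I_\theta}(b)+c\sum_i\{f(\pi_i)-(\pi_i-\iota_i)D_i(u)\}+\frac{c\gamma}2\Big(\sum_i\pi_i-h\Big)^2$$
over $|u|\le K^{1/3}d$ and $\pi\in[0,1]^n$. At a minimizer put $t_*=\gamma(\sum\pi_i-h)$ and $\delta_i=D_i(u)-t_*$.

Optimality in $\pi_i$ gives $\Pi(\delta_i-)\le\pi_i\le\Pi(\delta_i)$. Thus $\pi_i=\int1(D_i(u)\ge t_*+t)\,d\Pi(t)$, with fractional weights at ties.

If $\alpha>1$, then $t_*=0$. If $\alpha=1$, then $\sum\iota_i=h+O(\Lambda_dd)$ by (G1). By (8) and monotonicity, $\sum\pi_i-h$ would have the sign opposite to $t_*$ if $|t_*|$ exceeded a suitable $\Lambda_d\sqrt K\,d$. This contradicts the definition of $t_*$. Hence
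$$|t_*|\le\Lambda_d\sqrt K\,d,\qquad\text{and}\qquad\Big|\sum_i\pi_i-h\Big|\le\Lambda_dK^{3/2}\ \text{ if }\alpha=1. \tag{10}$$

By (9) and (G1),
$$-\nabla_u\mathcal E=\Psi_{I_\theta}(b)-\psi u+c\sum_i(\pi_i-\iota_i)s_ix_i=-\kappa u+O(\Lambda_dK^{1/4}d).$$
Optimality gives $u^\top\nabla_u\mathcal E\le0$, so $|u|\le\Lambda_dK^{1/4}d$. Thus $u$ lies well inside its ball, and
$$\Psi_{I_\theta}(b)-\psi u+c\sum_i(\pi_i-\iota_i)s_ix_i=0. \tag{11}$$

**Step 3. A margin at the cutoffs.** Let $i\in\mathcal A$. Change $\pi_i$ by $v=\pm1/4$, so that it lands in $[1/4,3/4]$, where $f=0$. At the same time change $u$ by $cvs_ix_i/\psi$. This move is feasible. It changes $\mathcal E$ by at most
$$\frac{c|\delta_i|}4+\frac{c\gamma}{32}-\frac{c^2|x_i|^2}{32\psi},$$
which must be nonnegative. Since $|x_i|^2\ge d/2$, $\psi\le1$ and $\gamma=o(d)$, we get $|\delta_i|\ge\omega$. For $i\notin\mathcal A$, (G3) gives $|\delta_i|\ge d^2|w_i|/2$. In particular $\pi_i=\Pi(\delta_i)$ for all $i$.

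**Step 4. Rounding.** Take independent copies $\Omega_i$ of $\Omega$. The perturbation changes $\delta_i$ to $\delta_i-s_i\zeta_i$. Call $i$ *flipped* if
$$\xi_i=1\quad\text{and}\quad\operatorname{sign}(\delta_i)(\delta_i-s_iU_i)<\Omega_i .$$
Let $J_i=1(\delta_i>0)$ for unflipped $i$, and $J_i=1(\delta_i<0)$ for flipped $i$. Put $\tilde I=\{i:J_i=1\}$. The $J_i$ are independent, with means $\pi_i$ and variances at most $\eta$.

Flips occur only in $\mathcal N=\{i:|\delta_i|\le2S\}\subset\mathcal A$. By (8), $|\mathcal N|\le CS$, and at least $c_0S$ indices have $|\delta_i|\le S/2$.

Call $i$ *optional* if, given $(U_i,\xi_i)$, the value of $J_i$ depends on $\Omega_i$. An index with $|\delta_i|\le S/2$ is optional with probability $\eta\omega/(2S)$. So, with probability tending to one, the number $n_o$ of optional indices is at least $c_0d/K^3$.

**Step 5. Refitting.** Let $b+(u+u^+)/n$ be the LS slope of the perturbed sample on $\tilde I$. Put $V=\sum_i(J_i-\pi_i)s_ix_i$. Then $|V|\le CKd^{3/2}$ by (G3), and $|V|\le\Lambda_nKd$ by Lemma 3.2(i).

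Since $d\le n^a$, we have $\Lambda_n\varepsilon Kd=o(\sqrt d)$. So (3), with $\rho=2S$, and (11) give $\Psi_{\tilde I}(b+u/n)=cV+o(\sqrt d)$ for the unperturbed sample. The perturbation adds
$$\frac1n\sum_{i\in\tilde I}(x_i-\bar x_{\tilde I})\zeta_i=\frac1n\sum_{i\in I_\theta}x_i\zeta_i+O(\Lambda_n\varepsilon Kd).$$
The first term on the right does not involve the $\Omega_i$. Its second moment is at most $\Lambda_ndS^2/n=o(d)$. Also $\Sigma_{\tilde I}/n=\psi\,\mathrm{Id}+O(\Lambda_n\varepsilon)$. Hence, with probability tending to one, and simultaneously for all values of the $\Omega_i$,
$$u^+=(c/\psi)V+o(\sqrt d). \tag{12}$$

For $l\in\mathcal A$, consider $\sum_{i\ne l}(J_i-\pi_i)s_ix_l^\top x_i$. Its terms are at most $\Lambda_d\sqrt d$ in modulus, and its variance is at most $\Lambda_dd^2/K^2$. Let $E_1$ be the event that all these sums are at most $d/\lambda$ in modulus. Bernstein's inequality gives $P(E_1^c)\le e^{-2K^{3/2}}$. On $E_1$, (12) yields
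$$s_lx_l^\top u^+=(c/\psi)(J_l-\pi_l)|x_l|^2+o(d),\qquad l\in\mathcal A. \tag{13}$$

We claim that the final clearances $\delta_l^+=\delta_l-s_l\zeta_l+s_lx_l^\top u^+$ satisfy
$$\delta_l^+\ge\omega/2\quad(l\in\tilde I),\qquad\delta_l^+\le-\omega/2\quad(l\notin\tilde I). \tag{14}$$
There are three cases.

- If $l\notin\mathcal A$ or $\chi(y_l)>0$, then $|\delta_l|$ is at least $d^2|w_l|/2$ or $c_0n$, respectively. It dominates the other terms.
- Any other unflipped index has clearance at least $\omega$ on its own side after the perturbation, by Step 3 or by the flipping rule. Since $|J_l-\pi_l|\le\eta$, refitting changes this by $o(d)$.
- A flipped index is at most $2\omega$ short of its new side. By (13), refitting moves it toward that side by at least $(1/2-o(1))cd$, which is nearly $10\omega$.

**Step 6. The true window.** Let $k$ be an inner level and $|t|\le S/2$. At slope $b+u/n$, the number of perturbed residuals not exceeding $m+k\sigma+t/n$ has mean $\bar H_k(t,u)$. This is because every observation near that level has $\chi(y_i)=1$. By (G2), its variance is at most $CS$.

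By (6), replacing $0$ by $u$ in (7) changes the left sides by only $O(\Lambda_dK^{-1/4}d)$. Replacing $\mu$ in the first equation, or $\nu$ in the second, by its value $\pm K^{-1/8}d$ changes them by at least $c_0K^{-1/8}d$ in the corresponding direction. This dominates both the preceding error and $\sqrt S$.

By Chebyshev's inequality, with probability tending to one, the perturbed residuals have
$$\text{median}=m+\frac{\mu+o(d)}n,\qquad\text{and, if }\alpha>1,\quad\text{MAD}=\sigma+\frac{\nu+o(d)}n. \tag{15}$$
This event does not involve the $\Omega_i$.

On $E_1$, (15) persists after refitting. Indeed, (13) shows that the residuals in $\mathcal A\setminus\mathcal N$ move by $o(d/n)$. Those in $\mathcal N$ stay near $\pm c$. Those outside $\mathcal A$ stay on the same side of each level, by (G3) and $|u^+|=o(d^2)$.

If $\alpha>1$, then $t_*=0$, and (14) and (15) show that the refitted slope retains exactly $\tilde I$. If $\alpha=1$, they show that every member of $\tilde I$ is strictly closer to the median than every nonmember. The same conclusion then holds whenever $|\tilde I|=h$.

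**Step 7. Counting.** Condition on all $(U_i,\xi_i)$. With probability tending to one, (12) and (15) hold and $n_o\ge c_0d/K^3$. By Markov's inequality, we may also assume that $E_1^c$ has conditional probability at most $e^{-K^{3/2}}$.

The set $\tilde I$ is conditionally uniform over $2^{n_o}$ different sets. If $\alpha>1$, at least half of them give solutions.

If $\alpha=1$, then $|\tilde I|$ is conditionally an integer plus a Binomial$(n_o,1/2)$ variable. By (10) and $\operatorname{Var}|\tilde I|\le C\eta S$, its conditional mean is within $\lambda\sqrt{\eta S}=o(n_o)$ of $h$, with probability tending to one. Stirling's formula shows that $|\tilde I|=h$ then has conditional probability at least $e^{-C\lambda^2K}$. This is more than twice $e^{-K^{3/2}}$.

In both cases there are at least $2^{n_o-1}e^{-C\lambda^2K}\ge\exp(d/K^4)$ solutions. ∎
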